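\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{remark}{Remark}

\title{Indoctrination with Many Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ikan and Lagziel analyzed their indoctrination game under full exposure, and under limited exposure for three equally spaced opinions. We treat any finite set of opinions on the line at any exposure level, keeping their linear costs and exponentially decaying exposure. Aggregate efforts in pure equilibria are unique. Every moderate group speaks once exposure is limited, yet the extremists hold at least a fraction $\delta^D$ of the debate, where $\delta$ is the exposure level and $D$ is the distance between the extremes. Higher exposure strictly increases the disagreement that each player observes. If there are at least three opinions and they are equally spaced, it also strictly increases the extremists' share. With at least three opinions, the Esteban--Ray index increases whenever $\delta^D$ exceeds a universal constant below one. At low exposure it can decrease, even for equally spaced opinions.
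\end{abstract}

\noindent\emph{JEL} classification numbers: C72; D62; D72.

\section{Introduction}

Whether people speak up depends on what they hear. A person who hears the entire debate is most disturbed by the far end of the spectrum. A person who mainly hears her neighbors has a reason to argue with them instead. A change in exposure therefore alters many local disputes at once, and its overall effect is not obvious.

The indoctrination game of \citet{IL} makes this question precise. Players with fixed opinions on a line pay to be heard, and each wants the opinions she observes to be close to her own. Ikan and Lagziel prove that under full exposure all moderates are silent, and each extreme group spends $D/4$, where $D$ is the distance between the extremes (their Theorem 1). They then discount a voice at distance $d$ by $\delta^d$. For three equally spaced opinions, they prove that polarization increases in $\delta$ (their Theorem 2). They leave open the case of arbitrarily many opinions in arbitrary positions, which is the subject of this paper.

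Our first result, Theorem \ref{T1}, extends the silent-majority theorem to every exposure level. Aggregate equilibrium efforts are unique, each extreme group spends between $\delta^DD/4$ and $D/4$, and the moderates hold at most a fraction $1-\delta^D$ of the debate. These bounds do not depend on the number or the positions of the moderate opinions, and at $\delta=1$ they reduce to the original theorem. Complete silence, however, occurs only at $\delta=1$.

The other results concern polarization. Theorem \ref{T2} shows that, for every configuration, higher exposure strictly increases the expected distance between each player's opinion and the opinions she observes. Theorem \ref{T3} shows that, for any number $k\ge3$ of equally spaced opinions, it strictly increases the extremists' share of the debate. The case $k=3$ gives the polarization theorem of Ikan and Lagziel. Theorem \ref{T4} turns to the particular index that they use. The index increases at high exposure, uniformly over configurations with $k\ge3$, but the unrestricted extension of their theorem is false.

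The proofs rest on a change of variables. In terms of efforts, every group interacts with every other. In terms of the total volume that each group hears, it interacts only with its two neighbors, and the resulting system obeys a comparison principle.

\subsection{Relation to literature}

The game is a lottery contest \citep{Tullock} with identity-dependent externalities, as in \citet{Linster} and \citet{ER99}. The latter study existence, uniqueness and extremism in a conflict between groups, and \citet{KK} show that centrists may stay inactive when the conflict is an all-pay auction. In these models all players face the same distribution of outcomes. Under limited exposure each group faces its own.

The closest work is \citet{IL}, to whom the model, the adaptation of the index of \citet{ER94}, and the dynamic process of Section \ref{S5} are due. \citet{ILR} use a contest over public opinion to study resource windfalls and test its predictions. We know of no earlier solution of the limited-exposure game for general configurations.

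Several of our tools are classical. The matrix $(e^{-|x_i-x_j|})$ has a tridiagonal inverse \citep{GK}. Proving uniqueness by scaling one positive solution until it touches another goes back to \citet{Kras}. We also use the following fact on $M$-matrices \citep[Chapter 6]{BP}: an irreducible matrix with non-positive off-diagonal entries that maps some positive vector to a positive vector has an entrywise positive inverse.

\section{The game}

There are $k\ge2$ opinions $O_1<\dots<O_k$, and opinion $O_i$ is held by a finite non-empty group $N_i$. The opinions $O_1$ and $O_k$ are \emph{extreme}, and the rest are \emph{moderate}. Write $d_{ij}=|O_i-O_j|$ and $D=d_{1k}$. Each player chooses a non-negative effort, and $E_i$ is the total effort of $N_i$. Given an exposure level $\delta\in(0,1]$, let
\[
V_i=\sum_jE_j\delta^{d_{ij}},\qquad S_i=\sum_jE_j\delta^{d_{ij}}d_{ij},\qquad Q_{ij}=\frac{E_j\delta^{d_{ij}}}{V_i}.
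\]
Thus $V_i$ is the volume that group $i$ hears, and row $i$ of $Q$ is the distribution of opinions that it observes. Its \emph{observed disagreement} is
\[
\Delta_i=\sum_jQ_{ij}d_{ij}=S_i/V_i .
\]
A member of $N_i$ who exerts effort $e$ receives $-e-\Delta_i$. As in \citet{IL}, the all-zero profile is assigned the infimum of the payoffs, so it is not an equilibrium. Throughout, equilibria are in pure strategies. The \emph{share} of opinion $i$ in the debate is $p_i=E_i/\sum_jE_j$.

A player's payoff is concave in her own effort, with derivative $-1+S_i/V_i^2$. This gives the following characterization.

\begin{obs}
A non-zero profile is an equilibrium if and only if, for every $i$,
\begin{equation}\label{KKT}
S_i\le V_i^2,\quad\text{with equality if }E_i>0.
\end{equation}
In particular, at least two groups are active in every equilibrium.
\end{obs}

\section{The nearly silent majority}

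We begin with the equilibrium itself, and with the part of the crowding-out effect that survives limited exposure.

\begin{theorem}\label{T1}
For all opinions $O_1<\dots<O_k$ and every $\delta\in(0,1]$, an equilibrium exists. All equilibria have the same aggregate efforts $(E_1,\dots,E_k)$, which are independent of the group sizes and continuous in $\delta$. Moreover:
\begin{enumerate}
\item[(i)] $\delta^D\frac D4\le E_i\le\frac D4$ for $i=1,k$, and $p_1+p_k\ge\delta^D$.
\item[(ii)] If $\delta<1$, then $E_i>0$ for every $i$.
\end{enumerate}
For every $k\ge4$ and $\alpha<1$, each lower bound in (i) fails for some opinions and some $\delta$ if $\delta^D$ is replaced by $\delta^{\alpha D}$.
\end{theorem}

For example, if the extremists hear each other at $90\%$ of full volume, then all moderates together hold at most $10\%$ of the debate, however many opinions they represent. The vocal-minority effect also persists, since an extreme group of size $n$ spends at least $\delta^DD/(4n)$ per member on average.

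The intuition for part (ii) is as follows. Under full exposure, the gain from speaking is a convex function of a player's position, so it peaks at the extremes. Under limited exposure, a silent group located between two active ones hears a reduced volume, which its own voice can dilute more easily. This is always enough to make it speak.

\section{Exposure and polarization}

By Theorem \ref{T1}, the quantities $\Delta_i$ and $p_i$ are functions of $\delta$ that require no equilibrium selection. We first measure polarization as the players themselves see it.

\begin{theorem}\label{T2}
For all opinions $O_1<\dots<O_k$ and every $i$, the equilibrium observed disagreement $\Delta_i$ strictly increases in $\delta\in(0,1]$, and equals $D/2$ at $\delta=1$.
\end{theorem}

With efforts held fixed, higher exposure gives more weight to distant voices. The theorem says that the equilibrium adjustment of efforts never offsets this effect, for any group. Hence every index that is a strictly increasing function of $(\Delta_1,\dots,\Delta_k)$ rises with exposure.

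Next, we consider the composition of the debate.

\begin{theorem}\label{T3}
If $k\ge3$ and the opinions are equally spaced, then the extremists' share $p_1+p_k$ strictly increases in $\delta\in(0,1]$.
\end{theorem}

The main step of the proof is the following lemma.

\begin{lemma}\label{L1}
If $k\ge3$ and the opinions are equally spaced, then for every moderate $i$ the ratio $V_i/V_1$ exceeds one and is non-increasing in $\delta\in(0,1)$.
\end{lemma}

\begin{remark}\label{R1}
For $k\ge4$, equal spacing cannot simply be dropped from Theorem \ref{T3}. Appendix \ref{AD} gives configurations in which the share is not monotone.
\end{remark}

Finally, consider the Esteban--Ray index in the form used by \citet{IL},
\[
P=\sum_{i,j}p_i^2p_jd_{ij}.
\]
For three equally spaced opinions, $P$ is a strictly increasing function of $p_1+p_3$, so Theorem \ref{T3} contains their Theorem 2. In general, $P$ also responds to the way in which effort is divided among nearby opinions. Let $\ell^*\approx1.543$ be the positive root of $\ell\tanh(\ell/2)=1$, and let $\theta^*=e^{-\ell^*}\approx0.214$.

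\begin{theorem}\label{T4}
\leavevmode
\begin{enumerate}
\item[(i)] There is a constant $\theta<1$ such that, for every $k\ge3$ and all opinions, $P$ strictly increases in $\delta$ on the range $\theta\le\delta^D\le1$.
\item[(ii)] For every $k\ge3$ and $\theta'\in(0,\theta^*)$, there are $k$ opinions for which $P$ is strictly larger at $\delta^D=\theta'$ than at $\delta^D=\theta^*$.
\item[(iii)] For every sufficiently large $k$ and equally spaced opinions, $P$ strictly decreases in $\delta$ on some interval $(0,\bar\delta)$.
\end{enumerate}
\end{theorem}

Thus monotonicity of $P$ on all of $(0,1]$ can be lost either by moving the middle one of three opinions, or by adding opinions while keeping them equally spaced. We do not compute $\theta$. Part (ii) shows that it cannot be smaller than $\theta^*$.

\section{Dynamic opinions}\label{S5}

In the indoctrination process of \citet{IL}, the distribution of opinions evolves across generations by $\pi^{t+1}=\pi^tQ$, with all opinions assumed to remain represented. By Theorem \ref{T1}, the matrix $Q$ is the same in every generation. It is positive for $\delta<1$, and it has identical rows for $\delta=1$. Since $E_iV_iQ_{ij}$ is symmetric in $i$ and $j$, the process converges to
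\[
\pi_i=\frac{E_iV_i}{\sum_jE_jV_j}.
\]
The proof of Theorem \ref{T3} also extends their long-run result (their Lemma 2) beyond three opinions.

\begin{corollary}\label{C1}
If $k\ge3$ and the opinions are equally spaced, then the long-run proportion of extremists, $\pi_1+\pi_k$, strictly increases in $\delta\in(0,1]$.
\end{corollary}

\section{In conclusion}

Two messages of the indoctrination game hold for every configuration on the line. Extremists dominate the debate when they hear each other well, and greater exposure makes every player observe more disagreement. The complete silence of moderates and the global monotonicity of the Esteban--Ray index are more special. We leave open whether Theorem \ref{T4}(i) holds with $\theta=\theta^*$.

\appendix

\section{Proof of Theorem \ref{T1}}

\paragraph{Step 1: existence, and the case $\delta=1$.}
Take one player per opinion and restrict efforts to $[\varepsilon,D]$. Payoffs are continuous and concave in own effort, so this game has an equilibrium. If $E_i=D$, then $S_i<DV_i\le V_i^2$, so the upper constraint does not bind. Hence $S_i\le V_i^2$ for all $i$, with equality if $E_i>\varepsilon$. Summing these inequalities gives $\sum_iE_i\ge k^{-1}\min_{i\ne j}d_{ij}\delta^{d_{ij}}$. Any limit point as $\varepsilon\to0$ is therefore non-zero and satisfies \eqref{KKT}.

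Let $\delta=1$ and $M=\sum_jE_j$. The convex function $\sum_jE_j|x-O_j|$ is at most $M^2$ at $O_1$ and $O_k$. At an active moderate opinion it would equal $M^2$ and have a kink, which is impossible. So only the two extremes are active, and $E_1D=E_kD=M^2$ gives $E_1=E_k=D/4$.

From now on $\delta<1$. Put $\lambda=-\ln\delta$, $\ell=\lambda D$, $x_i=\lambda(O_i-O_1)$, $m_i=\lambda E_i$, and
\[
B(x)=\sum_jm_je^{-|x-x_j|},\qquad A(x)=\sum_jm_j|x-x_j|e^{-|x-x_j|}.
\]
Write $B_i=B(x_i)=\lambda V_i$ and $A_i=A(x_i)=\lambda^2S_i$. Then \eqref{KKT} says that $W=A-B^2$ is non-positive at every opinion and vanishes at the active ones.

\paragraph{Step 2: all groups are active.}
Between consecutive active opinions we have $B''=B$ and $A''=A-2B$, so
\[
W''=W-2B-B^2-2(B')^2<W .
\]
Thus $W$ has no non-positive interior minimum there. It vanishes at both endpoints, so it is positive in between. At distance $y>0$ beyond an outermost active opinion $x_i$,
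\[
W=B_i^2(e^{-y}-e^{-2y})+yB_ie^{-y}>0 .
\]
Hence no opinion is inactive. This proves (ii), and $A_i=B_i^2$ for all $i$.

\paragraph{Step 3: reduction to neighbors.}
Write $j\sim i$ if $|i-j|=1$. Whenever such a pair is under discussion, put
\begin{gather*}
h=|x_i-x_j|,\quad c=\cosh h,\quad s=\sinh h,\quad t=\tanh\tfrac h2=\tfrac{c-1}s,\quad \kappa=\tfrac hs,\\
a=B_i,\quad b=B_j,\quad r=b/a.
\end{gather*}
Note that $\kappa<1<\kappa c$. Let $\iota_i=1$ for $i\in\{1,k\}$ and $\iota_i=0$ otherwise. A dot denotes $\lambda\,d/d\lambda$, and squares of vectors are taken entrywise. The symmetric matrix $T$ and its derivative are given by
\[
(Ty)_i=\iota_iy_i+\sum_{j\sim i}\frac{cy_i-y_j}s,\qquad (\dot Ty)_i=\sum_{j\sim i}\frac{\kappa(cy_j-y_i)}s .
\]
For $j=i+1$, let $L=\sum_{l\le i}m_le^{x_l-x_i}$ and $R=\sum_{l\ge j}m_le^{x_j-x_l}$. Then $a=L+e^{-h}R$ and $b=e^{-h}L+R$, so
\begin{equation}\label{LR}
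(ca-b)/s=L-e^{-h}R,\qquad (a-cb)/s=e^{-h}L-R .
\end{equation}
The first expression is $m_i$, plus the part of $B_i$ that comes from the left, minus the part that comes from the right. Adding its mirror image, with $B_i$ as the missing term at an extreme, gives $TB=2m$. This identity holds for every vector $m$, so $T$ is invertible. Differentiating it with $m$ held fixed gives $TA=\dot TB$.

Define $F(y)=T(y^2)-\dot Ty$, that is,
\[
F_i(y)=\iota_iy_i^2+\sum_{j\sim i}\Phi(y_i,y_j),\qquad \Phi(a,b)=\frac{ca^2-b^2+\kappa(a-cb)}s .
\]
Then $F(B)=T(B^2-A)$. So the equilibria correspond exactly to the solutions of $F(B)=0$ with $m=TB/2>0$. On positive vectors, $F_i$ is decreasing in $y_j$ for $j\sim i$.

Split $A_i=A_i^-+A_i^+$ into the contributions from the left and from the right, and let $C_i=A_i^+-A_i^-$. For $j=i+1$ we have $A_j^-=e^{-h}(A_i^-+hL)$ and $A_i^+=e^{-h}(A_j^++hR)$. In equilibrium, \eqref{LR} then gives
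\[
b^2=e^{-h}A_i^-+e^hA_i^++h(e^{-h}L-R)=ca^2+sC_i+\kappa(a-cb).
\]
Together with the mirror identity, this reads
\begin{equation}\label{flux}
C_i=-\Phi(B_i,B_{i+1}),\qquad C_{i+1}=\Phi(B_{i+1},B_i),\qquad C_1=B_1^2 .
\end{equation}

\paragraph{Step 4: estimates that hold in every equilibrium.}
Let $\bar\kappa<1$ be the largest $\kappa$ over adjacent pairs. We claim that
\begin{equation}\label{max}
B_i<\bar\kappa\quad\text{for all } i.
\end{equation}
Otherwise, take the first index $i$ at which $B_i$ is maximal. For both neighbors, $\Phi(a,b)\ge\Phi(a,a)=ta(a-\kappa)\ge0$. Either $i=1$ or the left neighbor has $b<a$, so $F_i(B)>0$, a contradiction.

Since $|C_i|\le B_i^2$, equation \eqref{flux} gives, for every ordered adjacent pair,
\begin{equation}\label{G}
G:=e^ha^2-b^2-\kappa(cb-a)\ge0 .
\end{equation}
If $b\ge a$, then $cb-a>0$ and so $b^2<e^ha^2$. With \eqref{max}, this yields
\begin{equation}\label{lip}
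e^{-h/2}\le r\le e^{h/2},\qquad |a-b|<h/2 .
\end{equation}

Next, we show that $(r-1)^2\le c-1=2\sinh^2(h/2)$.
\begin{itemize}
\item If $r\le1$, then $1-r\le h/2\le\sinh(h/2)$.
\item If $r>1$ and $h\le\ln5$, then $r-1\le 2\sinh(h/2)/(1+e^{-h/2})\le\sqrt2\sinh(h/2)$.
\item If $r>1$ and $h>\ln5$, then $ht>1$, so $\kappa(cb-a)>htb>b^2$. Now \eqref{G} gives $r^2<e^h/2<c$, and $(r-1)^2<r^2-1<c-1$.
\end{itemize}
Because $T(B^2)=\dot TB$, we may write $(1+2a)(TB^2)_i=(TB^2)_i+2a(\dot TB)_i$, which equals
\[
\iota_ia^2+\sum_{j\sim i}\frac{a^2}s\Big[(c-1)-(r-1)^2+2(\kappa c-1)r+2(1-\kappa)\Big].
\]
Each bracket is positive. Hence
\begin{equation}\label{pos}
T(B^2)>0 .
\end{equation}

\paragraph{Step 5: uniqueness and smoothness.}
Let $B$ and $\tilde B$ come from two equilibria, and suppose that $\tau=\max_i\tilde B_i/B_i>1$. At a maximizing index,
\[
0=F_i(\tilde B)\ge F_i(\tau B)=(\tau^2-\tau)(TB^2)_i>0,
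\]
a contradiction. So $\tilde B\le B$, and by symmetry $\tilde B=B$. Thus $m=TB/2$ is unique.

The Jacobian $J=2T\operatorname{diag}(B)-\dot T$ of $F$ is tridiagonal, with
\begin{equation}\label{J}
J_{ii}=2\iota_ia+\sum_{j\sim i}\frac{2ca+\kappa}s,\qquad J_{ij}=-\frac{2b+c\kappa}s\quad(j\sim i).
\end{equation}
Also $JB=T(B^2)>0$. So $J^{-1}$ exists and is entrywise positive. By the implicit function theorem, the equilibrium is smooth in $\delta\in(0,1)$. Continuity at $\delta=1$ follows from (i), which we prove next.

\paragraph{Step 6: the bounds in (i).}
Expanding $(1+2a)(TB)_i-F_i(B)$ gives
\begin{equation}\label{mass}
2(1+2a)m_i=\iota_ia(1+a)+\sum_{j\sim i}\frac{(c-1)a^2+(a-b)^2+(c-\kappa)a+(\kappa c-1)b}s .
\end{equation}
Let $i$ be extreme. All terms in \eqref{mass} are non-negative, so
\[
m_i\ge\mu(a):=\frac{a(1+a)}{2(1+2a)},
\]
and $\mu$ is increasing. Moreover $a^2=A_i\le\ell(a-m_i)$, so $m_i\le a-a^2/\ell\le\ell/4$. This is the upper bound.

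The same two inequalities give $a\le\ell(1+3a)/(2+4a)\le\ell(1+a)/2$. Hence $a/m_i\le2+2a/(1+a)\le2+\ell$. Let $m_{\rm ext}$ and $m_{\rm mod}$ be the sums of the $m_j$ over the extreme and the moderate opinions. Then
\[
(2+\ell)m_{\rm ext}\ge B_1+B_k\ge(1+e^{-\ell})m_{\rm ext}+2e^{-\ell/2}m_{\rm mod}.
\]
So $m_{\rm mod}/m_{\rm ext}\le\ell e^{\ell/2}\le e^\ell-1$, which means that $p_1+p_k\ge e^{-\ell}=\delta^D$.

For the lower bound on efforts, assume without loss of generality that $B_1\le B_k$. In this paragraph only, evaluate $c$ and $\kappa$ at $h=\ell$. The function
\[
\chi(x)=xe^{\ell-x}-(\ell-x)e^{x-\ell}+\kappa\,(e^{-x}-ce^{x-\ell})
\]
vanishes at $0$ and $\ell$, and $\chi''-\chi=2e^{x-\ell}-2e^{\ell-x}\le0$ in between. It has no negative interior minimum, so $\chi\ge0$ on $[0,\ell]$. Therefore
\[
0\le\sum_jm_j\chi(x_j)=e^\ell B_1^2-B_k^2+\kappa(B_1-cB_k)\le(e^\ell-1)B_1^2-\kappa(c-1)B_1 .
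\]
Since $\kappa(c-1)=\ell\tanh(\ell/2)$, we get $B_k\ge B_1\ge\ell/(1+e^\ell)$. Finally, the inequality $\mu(\ell/(1+e^\ell))\ge\ell e^{-\ell}/4$ simplifies to $e^{2\ell}-1\ge2\ell$, which is true.

\paragraph{Step 7: two clusters, and sharpness.}
Fix $\delta$ and $D$, put $q=e^{-\ell}$, and let each moderate opinion approach one of the two extremes. By (i), efforts stay bounded and both extreme efforts stay away from zero. Any limit of the two cluster totals thus solves the equilibrium equations for two opinions. By uniqueness, both totals of the $m_j$ tend to $\ell q/(1+q)^2$, and every $B_i$ tends to $a=\ell q/(1+q)$.

By \eqref{lip}, a vanishing gap contributes $O(h)$ to \eqref{mass}. So, in a cluster with at least two opinions, the extreme one has $m_i\to\mu(a)$, and the innermost one gets the rest of the total. The extreme's fraction of its cluster tends to
\begin{equation}\label{f}
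f(\ell)=\frac{(1+q)(1+a)}{2(1+2a)}=\frac12+\frac{q\,\big(1-\ell\tanh(\ell/2)\big)}{2(1+2a)} .
\end{equation}
For $k\ge4$, let both clusters contain a moderate opinion. Then $p_1+p_k\to f(\ell)$ and $4E_1/D\to4\mu(a)/\ell$. Both limits equal $1-\ell+O(\ell^2)$, which is below $e^{-\alpha\ell}$ for small $\ell$. \qed

\section{Proof of Theorem \ref{T2}}

In equilibrium $\Delta_i=V_i=B_i/\lambda$, and this equals $D/2$ at $\delta=1$. By continuity, it suffices to show that $w:=B-\dot B=-\lambda\dot V$ is positive for $\delta<1$.

Differentiating $F(B)=0$ gives $J\dot B=\ddot TB-\dot T(B^2)$. Since $JB=\dot TB$, we have $Jw=\dot T(B^2)+(\dot T-\ddot T)B$. Explicitly,
\[
(Jw)_i=\sum_{j\sim i}\frac\kappa s\,X(a,b),\qquad X(a,b)=cb^2-a^2+\kappa\big((c^2+1)b-2ca\big).
\]
Let $g>0$ be any row of $J^{-1}$. The corresponding coordinate of $w$ is
\begin{equation}\label{edges}
\sum_{\{i,j\}:\,i\sim j}\frac\kappa s\,\big[g_iX(a,b)+g_jX(b,a)\big].
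\end{equation}
The function $X$ can be negative. We show that each bracket is nevertheless positive, because $g$ cannot vary too quickly.

\paragraph{Step 1: adjacent entries of $g$.}
We claim that, for every ordered adjacent pair,
\begin{equation}\label{har}
g_i\ge\frac{2a+c\kappa}{2e^ha+\kappa}\,g_j .
\end{equation}
Put $H_{ij}=[(2ca+\kappa)g_i-(2a+c\kappa)g_j]/s$. Then \eqref{har} is equivalent to $H_{ij}\ge-2B_ig_i$. By \eqref{J}, the inequality $gJ\ge0$ reads
\[
2\iota_iB_ig_i+\sum_{j\sim i}H_{ij}\ge0 .
\]
This gives the claim for $(i,j)=(1,2)$. Suppose that it holds for $(i,j)$ with $j=i+1<k$. By \eqref{lip},
\[
(2a+c\kappa)(2b+c\kappa)-(2e^ha+\kappa)(2e^{-h}b+\kappa)=h\big(h+2(b-a)\big)>0 .
\]
Hence $(2b+c\kappa)g_i\ge(2e^{-h}b+\kappa)g_j$, that is, $H_{ji}\le2B_jg_j$. It follows that $H_{j,j+1}\ge-H_{ji}\ge-2B_jg_j$. By induction, \eqref{har} holds whenever $j=i+1$. The case $j=i-1$ is the mirror image.

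\paragraph{Step 2: each bracket is positive.}
Order the pair so that $b\ge a$, and write $X=X(a,b)$ and $Y=X(b,a)$. Then $X>0$. By \eqref{har}, it suffices to prove positivity of
\[
I=(2a+c\kappa)X+(2e^ha+\kappa)Y=2a(X+e^hY)+\kappa(cX+Y).
\]
With $G$ as in \eqref{G}, direct expansion gives
\[
X+e^hY=sG+he^h(ca-b),\qquad cX+Y=s^2\big[b^2+\kappa(cb-a)\big].
\]
Dropping the non-negative terms that contain $G$ and $cb-a$, we obtain
\[
I\ge hb^2\Big[s-2e^h\,\frac{r-c}{r^2}\Big].
\]
The function $(r-c)/r^2$ increases on $(0,2c]$, and $r\le e^{h/2}<2c$. So
\[
I\ge hb^2\big[s+2c-2e^{h/2}\big]>0,
\]
because $s>2\sinh(h/2)$ and $c>\cosh(h/2)$. Thus \eqref{edges} is positive. \qed

\section{Proof of Theorem \ref{T3} and Corollary \ref{C1}}

By uniqueness the equilibrium is symmetric, so it suffices to consider $p_1$ and $\pi_1$. Let $\delta<1$, let $\beta=B/B_1$, and let $\mathbf 1$ be the all-ones vector. Since $T\beta$ is proportional to $m$,
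\[
p_1=\frac{(T\beta)_1}{\mathbf 1\cdot T\beta},\qquad \pi_1=\frac{(T\beta)_1}{\beta\cdot T\beta}.
\]
Lemma \ref{L1}, proved in Appendix \ref{AE}, gives $\beta\ge\mathbf 1$, $\beta_2>\beta_1=1$, $\dot\beta\ge0$ and $\dot\beta_1=0$. We also have $T\mathbf 1>0$, $T\beta>0$, $T_{12}<0$ and $\dot T\beta=B_1T(\beta^2)$. Using the symmetry of $T$,
\begin{align*}
\lambda\tfrac{d}{d\lambda}(T\beta)_1&=B_1(T_{11}+T_{12}\beta_2^2)+T_{12}\dot\beta_2<B_1\,(T\beta)_1,\\
\lambda\tfrac{d}{d\lambda}(\mathbf 1\cdot T\beta)&=B_1\,(T\mathbf 1)\cdot\beta^2+(T\mathbf 1)\cdot\dot\beta\ge B_1\,(\mathbf 1\cdot T\beta),\\
\lambda\tfrac{d}{d\lambda}(\beta\cdot T\beta)&=B_1\,(T\beta)\cdot\beta^2+2(T\beta)\cdot\dot\beta\ge B_1\,(\beta\cdot T\beta).
\end{align*}
The common numerator has elasticity below $B_1$, and both denominators have elasticity at least $B_1$. So $p_1$ and $\pi_1$ strictly decrease in $\lambda$. Continuity at $\delta=1$ completes the proof. \qed

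\section{Proof of Theorem \ref{T4}}\label{AD}

The shares depend only on the scaled positions $x_i$, so we may choose the unit of distance. Define
\[
\Gamma_i=\frac{\partial P}{\partial p_i}=2p_i\sum_jp_jd_{ij}+\sum_jp_j^2d_{ij}.
\]
Since $\sum_ip_i\Gamma_i=3P$, a change in efforts changes the index by
\begin{equation}\label{dP}
dP=\sum_ip_i(\Gamma_i-3P)\,d\ln E_i .
\end{equation}

\paragraph{Part (i).}
Let $D=1$ and $\ell\le1$. All $O(\cdot)$ terms in this part have absolute constants, independent of $k$ and of the positions. Put
\[
\eta_i=\dot m_i/m_i,\qquad \omega_i=\dot B_i/B_i,\qquad \sigma=\max_i\eta_i-\min_i\eta_i .
\]
Note that $B_i=A_i/B_i\le\ell$. Differentiating the definition of $B_i$ gives $\omega_i=(Q\eta)_i-B_i$. By \eqref{lip}, corresponding entries of adjacent rows of $Q$ have ratio $1+O(h)$. Therefore
\[
\omega_j-\omega_i=O\big(h(1+\sigma)\big)\qquad(j\sim i).
\]
Differentiating $B_1^2=A_1$ shows that $2\omega_1$ is a weighted average of the numbers $\eta_j+1-x_j$. Each of them equals $\omega_1+O(1+\sigma)$, so $\omega_1=O(1+\sigma)$. It follows that $\omega_i=\omega_1+O(\ell(1+\sigma))$ for all $i$, and that $\dot r=O(h(1+\sigma))$.

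Rewrite \eqref{mass} as
\[
2m_i=\frac a{1+2a}\Big[\iota_i(1+a)+\sum_{j\sim i}t\,\Xi\Big],\qquad \Xi=1+\kappa+a+\frac{a(r-1)^2+(\kappa c-1)(r-1)}{c-1}.
\]
We have $r-1=O(h)$, and the functions $\kappa$, $h^2/(c-1)$ and $(\kappa c-1)/(c-1)$ are smooth on $[0,1]$. So $\Xi=2+O(\ell)$ and $\dot\Xi=O(\ell(1+\sigma))$. Also $\dot t/t=\kappa=1+O(\ell)$. For small $\ell$, logarithmic differentiation gives
\[
\eta_i=\omega_1+(1-\iota_i)+O\big(\ell(1+\sigma)\big).
\]
Thus $\sigma\le1+O(\ell(1+\sigma))$, so $\sigma\le2$ once $\ell$ is below an absolute constant. The error term is then $O(\ell)$.

The same formula gives $p_i=\frac12+O(\ell)$ for extreme $i$, and $p_i=\frac12(x_{i+1}-x_{i-1})(1+O(\ell))$ for moderate $i$. Since $k\ge3$, the total moderate share $p_{\rm mod}$ lies between $\ell/3$ and $2\ell$ for small $\ell$. Consequently $3P=\frac34+O(\ell)$, while $\Gamma_i=\frac34+O(\ell)$ for extreme $i$ and $\Gamma_i=\frac14+O(\ell)$ for moderate $i$. Adding a constant to all the $d\ln E_i$ does not affect \eqref{dP}, so
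\[
\dot P=\sum_ip_i(\Gamma_i-3P)(\eta_i-\omega_1)=-\tfrac12p_{\rm mod}+O(\ell^2).
\]
This is negative for all $\ell\in(0,\ell_0]$, where $\ell_0>0$ is an absolute constant. Take $\theta=e^{-\ell_0}$ and use continuity at $\delta=1$.

\paragraph{Part (ii) and Remark \ref{R1}.}
Let $D=1$, and let all moderate opinions approach $O_1$. By Step 7 in the proof of Theorem \ref{T1}, the shares $p_1,p_{k-1},p_k$ tend to $f/2$, $(1-f)/2$ and $1/2$. Hence, for each fixed $\ell$,
\[
P\to\tfrac18\big[1+f^2+(1-f)^2\big]=\tfrac3{16}+\tfrac1{16}\big(2f(\ell)-1\big)^2 .
\]
By \eqref{f}, this limit is $3/16$ at $\ell=\ell^*$ and is strictly larger at $\ell=-\ln\theta'$. Any configuration close enough to the limit proves (ii).

For Remark \ref{R1}, put moderate opinions near both extremes, so that $p_1+p_k\to f(\ell)$. We have $f(\ell^*)=\frac12$, $f<\frac12$ on $(\ell^*,\infty)$, and $f\to\frac12$ as $\ell\to\infty$. So the share is not monotone for configurations close enough to this limit.

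\paragraph{Part (iii).}
Let $O_i=i$ and $\varepsilon=2\delta$. Write $E_i=\varepsilon(1-\varepsilon)y_i$, with $y_i=0$ outside $\{1,\dots,k\}$. After division by $\varepsilon(1-\varepsilon)\delta$, the equations $S_i=V_i^2$ become polynomial equations of the form
\[
y_{i-1}+y_{i+1}+\varepsilon(y_{i-2}+y_{i+2})=2(1-\varepsilon)\big[y_i^2+\varepsilon y_i(y_{i-1}+y_{i+1})\big]+O(\varepsilon^2).
\]
At $\varepsilon=0$ they read
\begin{equation}\label{y}
2y_i^2=y_{i-1}+y_{i+1}.
\end{equation}
The map $y\mapsto\big(\sqrt{(y_{i-1}+y_{i+1})/2}\,\big)_i$ preserves the symmetric vectors in $[\frac12,1]^k$, so \eqref{y} has a symmetric solution there. For $k\ge3$, equation \eqref{y} then gives $y_i\ge2^{-1/2}$ for moderate $i$, and hence $4y_i>2.3$ for all $i$. The Jacobian is thus strictly diagonally dominant, and the solution continues smoothly in $\varepsilon$. For small $\varepsilon>0$ it is the equilibrium, by Theorem \ref{T1}. Its derivative $z$ at $\varepsilon=0$ solves
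\begin{equation}\label{z}
4y_iz_i-z_{i-1}-z_{i+1}=\xi_i:=y_{i-2}+y_{i+2}+2y_i^2-4y_i^3,\qquad z_0=z_{k+1}=0 .
\end{equation}
It suffices to prove that $dP/d\varepsilon<0$ at $\varepsilon=0$ for all large $k$.

\emph{Passing to the limit.} The sequence $\zeta_i=(2/3)^i+(2/3)^{k+1-i}$ satisfies $\zeta_{i-1}+\zeta_{i+1}=\frac{13}6\zeta_i$. By \eqref{y},
\[
2(1+y_i)(1-y_i)=(1-y_{i-1})+(1-y_{i+1}).
\]
Since $2(1+y_i)>13/6$, the discrete maximum principle gives $0\le1-y_i\le\zeta_i$. Hence $\xi_i=O(\zeta_i)$. Since $2.3>13/6$, the same principle gives $z_i=O(\zeta_i)$, uniformly in $k$.

Take any sequence $k\to\infty$ along which $y$ and $z$ converge coordinatewise, and keep the same names for the limits. They satisfy \eqref{y} and \eqref{z} for all $i\ge1$. Along this sequence $\sum_jy_j=k+O(1)$ and $3P\to1$. The $\Gamma_i$ are uniformly bounded, and $\Gamma_i\to y_i+\frac12$ for each fixed $i$. By \eqref{dP}, symmetry and dominated convergence,
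\[
k\,\frac{dP}{d\varepsilon}\Big|_{\varepsilon=0}\longrightarrow\sum_{i\ge1}(2y_i-1)z_i=\frac12\Big(\sum_{i\ge1}\xi_i-z_1\Big),
\]
where the equality follows by summing \eqref{z}. It remains to show that every such limit is negative.

\emph{Locating $y$.} The limit sequence is concave by \eqref{y} and bounded, so it is non-decreasing. The recursion $y_{i+1}/y_i=2y_i-y_{i-1}/y_i$ shows that all terms and all consecutive ratios increase with $y_1$, as long as they are positive. Two starting values give the following terms, rounded to five decimals:
\[
\begin{array}{c|cccc}
y_1&y_2&y_3&y_4&y_5\\\hline
0.6737&0.90774&0.97430&0.99076&0.98892\\
0.6740&0.90855&0.97693&1.00025&
\end{array}
\]
The first row is not monotone, and the second exceeds one. So $0.6737<y_1<0.674$, $y_2>0.9077$ and $0.974<y_3<0.977$. The function $2y^2-4y^3$ is decreasing in this range, and $y_4,y_5\le1$. Therefore
\[
\xi_1<0.662,\qquad \xi_2<-0.343,\qquad \xi_3<-0.124 .
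\]
For $i\ge4$, equation \eqref{y} gives $y_{i-2}+y_{i+2}=2(y_{i-1}^2+y_{i+1}^2)-2y_i$. Since $y_{i\pm1}\le1$, it also gives $y_{i-1}^2+y_{i+1}^2\le1+(2y_i^2-1)^2$. Hence
\[
\xi_i\le2(y_i-1)(4y_i^3+2y_i^2-y_i-2)\le0 .
\]

\emph{The sign.} Define $\rho_i=1/(4y_i-\rho_{i+1})$ as the increasing limit of the truncated continued fractions. For $i\ge2$ we have $3.6<4y_i\le4$, so $\frac14\le\rho_i\le\frac13$. It follows that $0.4<\rho_1<0.45$. Put $g_i=\rho_1\cdots\rho_i$ and $g_0=0$. Then $4y_ig_i-g_{i-1}-g_{i+1}$ equals $1$ for $i=1$ and $0$ for $i\ge2$. Summation by parts in \eqref{z} gives $z_1=\sum_ig_i\xi_i$. Since $g_1>0.4$, $g_2<0.15$, $g_3<0.05$ and all $g_i<1$,
\[
\sum_i\xi_i-z_1=\sum_i(1-g_i)\xi_i<0.6\cdot0.662-0.85\cdot0.343-0.95\cdot0.124<0 .
\]
This proves (iii). \qed

\section{Proof of Lemma \ref{L1}}\label{AE}

All adjacent pairs now share the same $h$, and a prime denotes the derivative in $h$ along the equilibrium. Put $u_i=B_i/\kappa$ and $v_i=C_i/\kappa^2$. By \eqref{max}, $0<u_i<1$. We must show that $u_i>u_1$ for moderate $i$, and that $z_i:=u_i'/u_i$ satisfies $z_i\ge z_1$.

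\paragraph{Step 1: the shape of the equilibrium.}
Equation \eqref{flux} becomes $v_1=u_1^2$ and
\begin{equation}\label{rec}
sv_i=u_{i+1}^2+cu_{i+1}-cu_i^2-u_i,\qquad sv_{i+1}=cu_{i+1}^2+u_{i+1}-u_i^2-cu_i .
\end{equation}
Let $\gamma_i=u_{i+1}-u_i$. Adding and subtracting these equations gives
\begin{align}
t(v_i+v_{i+1})&=\gamma_i(u_i+u_{i+1}+1)=u_{i+1}^2+u_{i+1}-u_i^2-u_i,\label{sum}\\
v_i-v_{i+1}&=t\big[u_i(1-u_i)+u_{i+1}(1-u_{i+1})\big]>0.\label{diff}
\end{align}
By symmetry, $u_{k+1-i}=u_i$ and $v_{k+1-i}=-v_i$. So $v_1>\dots>v_K\ge0$, where $K=\lceil k/2\rceil<k$. By \eqref{sum}, $\gamma_1>\dots>\gamma_{K-1}>0$. In particular, $u_i>u_1$ for every moderate $i$.

For moderate $i$, the equation $F_i=0$ reads
\begin{equation}\label{int}
2(cu_i^2+u_i)=\sum_{j\sim i}(u_j^2+cu_j).
\end{equation}
Thus $c(\sum_{j\sim i}u_j-2u_i^2)=2u_i-\sum_{j\sim i}u_j^2>2u_i^2-\sum_{j\sim i}u_j$, which gives
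\begin{equation}\label{nb}
u_{i-1}+u_{i+1}>2u_i^2 .
\end{equation}

\paragraph{Step 2: the case $z_1\le0$.}
Differentiating \eqref{int} gives $(Ju')_i=\kappa(u_{i-1}+u_{i+1}-2u_i^2)>0$ for moderate $i$. Suppose that $z_i=\min_jz_j<z_1$. Then $i$ is moderate, since $z_k=z_1$. The off-diagonal entries of $J$ are non-positive and $Ju>0$, so $(Ju')_i\le z_i(Ju)_i<0$. This is a contradiction.

\paragraph{Step 3: the case $z_1>0$.}
Regard \eqref{rec}, with $v_1=u_1^2$, as a recursion. Near the equilibrium, it determines all $u_i$ and $v_i$ as smooth functions of two free parameters $(u_1,h)$. Let
\[
\phi_i=u_1\frac{\partial u_i}{\partial u_1},\qquad \psi_i=\frac{\partial u_i}{\partial h},\qquad \nu_i=\frac{\partial v_i}{\partial h}.
\]
Then $u_i'=z_1\phi_i+\psi_i$. It suffices to prove that $\phi_i\ge u_i$ and $\psi_i\ge0$ for $i\le K$.

The recursion enforces $F_i=0$ for $i<k$. So, for these $i$,
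\[
0=(J\phi)_i=\frac{\phi_i}{u_i}(Ju)_i+\sum_{j\sim i}|J_{ij}|\,u_j\Big(\frac{\phi_i}{u_i}-\frac{\phi_j}{u_j}\Big).
\]
Since $\phi_1/u_1=1$ and $Ju>0$, induction shows that $\phi_i/u_i$ increases in $i$. Hence $\phi_i\ge u_i$.

For $\psi$, let $U(y)=y^2+\frac23y^3-y^4$. Multiplying \eqref{sum} by \eqref{diff} gives
\[
v_{i+1}^2+U(u_{i+1})=v_i^2+U(u_i)+\tfrac23\gamma_i^3 .
\]
Sum these identities and differentiate in $h$ with $u_1$ fixed, noting that $\psi_1=\nu_1=0$. For $i\ge2$, we get
\begin{equation}\label{energy}
v_i\nu_i+u_i(1-u_i)(1+2u_i)\psi_i=\gamma_{i-1}^2\psi_i+\sum_{1<j<i}(\gamma_{j-1}^2-\gamma_j^2)\psi_j .
\end{equation}
For $i=1$ the left-hand side is zero.

Assume that $i<K$ and $\psi_1,\dots,\psi_i\ge0$. Then the left-hand side of \eqref{energy} is non-negative. By \eqref{diff}, $v_i\ge tu_i(1-u_i)>0$. Together, these facts give $t\nu_i+(1+2u_i)\psi_i\ge0$. Differentiating \eqref{sum} now yields
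\[
(1+2u_{i+1})\psi_{i+1}=(1+2u_i)\psi_i+t\nu_i+t\nu_{i+1}+\frac{dt}{dh}(v_i+v_{i+1})>t\nu_{i+1}.
\]
Suppose that $\psi_{i+1}<0$. Then $\nu_{i+1}<0$, so $v_{i+1}\nu_{i+1}\le0$. Equation \eqref{energy} at $i+1$ then implies
\[
\big[u_{i+1}(1-u_{i+1})(1+2u_{i+1})-\gamma_i^2\big]\psi_{i+1}\ge0 .
\]
However, \eqref{nb} at $i+1$ gives $u_i>2u_{i+1}^2-1$, that is, $\gamma_i<(1-u_{i+1})(1+2u_{i+1})$. Also $0<\gamma_i<u_{i+1}$. So the bracket is positive, a contradiction. Thus $\psi_{i+1}\ge0$, which completes the induction.

In both cases $z_i\ge z_1$ for all $i$. Therefore $V_i/V_1=u_i/u_1$ is non-decreasing in $h$, and hence non-increasing in $\delta$. \qed

\end{document}
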